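# Approximate Ranking from Pairwise Comparisons: When the Constraints on the Scores Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active algorithms that find the top $k$ of $n$ items by Borda score, exactly or up to $h$ mistakes, usually treat the scores as the means of unrelated bandit arms. The scores are in fact coupled by Landau's inequalities. We ask how many comparisons this coupling saves at a given score vector, with no assumption on the comparison probabilities. We show that the variance of a comparison is replaced by an effective variance, which is an explicit function of the slack in Landau's inequalities. For exact selection, this determines the sample complexity at every score vector up to logarithmic factors, and one algorithm attains it without knowing the scores. For approximate selection, our bounds match up to logarithmic factors, a rescaling of $h$, and an additive term that is nearly linear in $n$ when the scores are well spread. For scores spaced at least $\beta/n$ apart, with $1/2\le\beta\le1$ and a central cut, the minimax complexity is $\widetilde\Theta(n+\min\{n^2/h,\,(1-\beta)n^3/h^2\})$, whereas the bandit reduction gives $n^2/h$.

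## 1 Introduction

Surveys, peer grading, tournaments and leaderboards all use noisy pairwise comparisons to select the best $k$ of $n$ items. Suppose that item $i$ beats item $j$ with an unknown probability $M_{ij}$. The Borda score $\tau_i$ is the probability that $i$ beats a uniformly random opponent, so such a comparison is a pull of a Bernoulli arm with mean $\tau_i$. Heckel, Simchowitz, Ramchandran and Wainwright [HSRW18] built their Hamming-LUCB algorithm on this reduction. It finds a top-$k$ list with at most $h$ mistakes from about

$$\sum_{i=1}^n\Delta_i^{-2}\tag{1}$$

comparisons. Here $\Delta_i$ is the distance from $\tau_i$ to the cut, or $\tau_{k-h}-\tau_{k+h+1}$ if that is larger.

Those authors note that the reduction ignores the linear constraints that every score vector satisfies, and they find that little is lost. However, their lower bounds assume comparison probabilities bounded away from zero and one, which keeps the scores away from the boundary of the feasible polytope. Their motivating example, with consecutive scores about $1/n$ apart, reaches that boundary, since a spacing of exactly $1/n$ gives a vertex. This suggests the question that we study: *given only the score vector, how many comparisons does ranking require?*

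**Contributions:** We define from the scores an effective variance $V(\rho)$. It measures how erratic Landau's inequalities allow a fraction $\rho$ of the items near the cut to be at the same time. With the gaps sorted increasingly, the quantity that replaces (1) is

$$Q_h=\sum_{r=1}^n \frac{V(r/n)}{\Delta_{(r)}^2}.$$

We give an algorithm whose cost is about $Q_h$ plus a term linear in the inverse gaps. For $h=0$, we prove a matching lower bound for every $k$ and every score vector, including the dependence on the confidence level. For $h\ge1$, we prove a lower bound of about $Q_{3h}$, up to the linear term. The lower bounds hold even for algorithms that are told the scores up to relabeling.

**Motivation from approximate rankings:** Suppose that consecutive scores differ by $\beta/n$. The scores then force the win probabilities of the bottom half against the top half to sum to $(1-\beta)n^2/8$. This is a budget for upsets, and making one item fully erratic uses an amount of order $n$. To make exact ranking hard, it suffices to make a few items erratic, which the budget allows unless $1-\beta\ll1/n$. To make approximate ranking hard, the budget must be shared among about $h$ items. The constraints therefore start to help at $1-\beta\approx h/n$. For $h=n^{2/3}$ and $\beta=1-n^{-2/3}$, the bound (1) is of order $n^{4/3}$, while $\widetilde O(n)$ comparisons suffice for every matrix with these scores.

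**Related works:** The closest works are [HSRW18] and its predecessor on exact ranking [HSRW19]. Shah and Wainwright [SW18] treat passive sampling, and Falahatgar et al. [FHO+17] treat additive approximation of the scores. Sharper bandit analyses [KK13, CLQ17] improve the logarithms or use Bernoulli divergences, but still treat the arms as unrelated. Simchowitz et al. [SJR17] show that many constraints on bandit means do not help. Other work obtains gains or sharp constants by assuming structure, such as sparsity [JKDN15], stochastic transitivity [RLS20] or latent utilities [GR26]. We know of no earlier characterization that covers the whole score polytope.

Our algorithm combines successive elimination, as used in [HSRW19], with LUCB [KTAS12, KK13]. Sampling pairs according to their distance in a provisional ranking appears in Ailon et al. [ABE14], and Mao et al. [MWR18] use a provisional ranking to reduce variance in noisy sorting. That the scores determine the total number of cyclic triples goes back to Kendall and Babington Smith [KB40]. Our hard instances build on the "football" model of Aldous and Kolesnik [AK18].

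## 2 Problem formulation and background

### 2.1 Pairwise probabilities and scores

A comparison matrix is any $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$. In particular $M_{ii}=1/2$, and a self-comparison is a coin toss. We put

$$\tau_i=\frac1n\sum_{j=1}^nM_{ij}.$$

This is an affine change of the score in [HSRW18], and it multiplies all gaps by $(n-1)/n$. In the analysis we label the items so that $\tau_1\ge\dots\ge\tau_n$. For an integer $0\le h<\min\{k,n-k\}$, let

$$t=\frac{\tau_k+\tau_{k+1}}2,\qquad \Delta_*=\tau_{k-h}-\tau_{k+h+1},\qquad \Delta_i=\max\{|\tau_i-t|,\Delta_*\}.$$

These gaps agree with those of [HSRW18, Thm. 1] within a factor of two. We assume $\Delta_*>0$, and write $\Delta_{(1)}\le\dots\le\Delta_{(n)}$ for the sorted gaps.

The symbol $\lesssim$ hides universal constants, while $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log(2n/\Delta_*)$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

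### 2.2 The active ranking problem at a given score vector

An algorithm chooses pairs adaptively, observes independent outcomes, and may stop and return a set of $k$ items. The set is *$h$-accurate* if all but $h$ of its members belong to a top-$k$ set. Fix $\delta\in(0,1/10]$.

- An algorithm is *sound* if, on every matrix, it returns an inaccurate set with probability at most $\delta$.
- It *solves $M$ with budget $T$* if, with probability at least $1-\delta$, it returns an accurate set after at most $T$ comparisons.

Let $N_h(\tau)$ be the least $T$ for which some sound algorithm solves, with budget $T$, every matrix whose score vector is a rearrangement of $\tau$. This algorithm may be tailored to $\tau$.

### 2.3 Landau's inequalities and the effective variance

Let $f\in[0,1]^n$ have average $\bar f$. Since $\sum_{j,l}f_jM_{jl}f_l=(\sum_jf_j)^2/2$, we have

$$\frac1n\sum_jf_j\tau_j=\frac{\bar f^2}{2}+\frac1{n^2}\sum_{j,l}f_jM_{jl}(1-f_l).\tag{2}$$

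When $f$ is the indicator of a set $S$, the last term is $e(S)=n^{-2}\sum_{j\in S,\,l\notin S}M_{jl}$. The inequalities $e(S)\ge0$ are Landau's inequalities [Lan53]. We record their slack in the function

$$D(x)=\frac{x^2}2-\frac1n\sum_j(x-\tau_j)_+=\min_{S\subseteq[n]}\Big\{\frac12\Big(x-\frac{|S|}n\Big)^2+e(S)\Big\},\qquad x\in\mathbb R.\tag{3}$$

The second equality follows from (2). The minimum is attained by $\{j:\tau_j<x\}$ and by $\{j:\tau_j\le x\}$. Thus $D$ is nonnegative and depends only on the scores. As $D(0)=D(1)=0$, any interval containing $t$ on which $D>0$ lies in $[0,1]$.

For $\rho\in(0,1]$, the *effective variance* is

$$V(\rho)=\max\big\{ab:\ 0\le a\le t,\ \ 0\le b\le1-t,\ \ D\ge\rho\min\{a,b\}\text{ on }[t-a,t+b]\big\}.$$

It is nonincreasing in $\rho$. To interpret it, note that a variable with mean $t$ and values in $\{t-a,t+b\}$ has variance $ab$. A Bernoulli arm uses the values $\{0,1\}$, whereas here the slack limits the range.

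We define $Q_h=\sum_rV(r/n)/\Delta_{(r)}^2$, as above, and

$$\Lambda_0=\sum_{i\le k}\frac{\tau_i}{\Delta_i}+\sum_{i>k}\frac{1-\tau_i}{\Delta_i},\qquad \Lambda_h=\sum_i\frac1{\Delta_i}\quad(h\ge1).$$

The subscript gives the tolerance at which the gaps are computed. Every summand of $\Lambda_h$ is at least one, and items $k$ and $k+1$ together contribute at least $1/\Delta_*$. Hence $\Lambda_h\ge\max\{n,1/\Delta_*\}$ for all $h\ge0$.

## 3 Stratified elimination: Algorithm and analysis

### 3.1 The stratified elimination algorithm

The round in which an item is eliminated tells us roughly how far its score is from the cut. We use this information to stratify the opponents of the remaining items.

Given a partition of $[n]$ into strata, a *sweep* of item $i$ compares it with one uniformly random member of each stratum. After $u$ sweeps in round $\ell$, let $\hat q_J$ be its fraction of wins against stratum $J$, and form the interval

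$$\{q:\ u\,\mathrm{kl}(\hat q_J,q)\le\xi_\ell(u)\},\qquad \xi_\ell(u)=\log(12n\ell^3u^2/\delta).$$

Adding these intervals with weights $|J|/n$ gives a confidence interval $[L_i,U_i]$ for $\tau_i$.

> **Algorithm 1 (Stratified elimination).** Start with the active set $A=[n]$. In round $\ell=1,2,\dots$, put $\gamma_\ell=2^{-\ell}$ and let $k'$ be $k$ minus the number of accepted items. The strata are $A$ and the nonempty sets $S_m^+,S_m^-$ with $m<\ell$. Each round uses fresh samples.
>
> 1. If $h=0$ and $|A|>100\gamma_\ell n$, go to the final phase.
> 2. Sweep each $i\in A$ until $U_i-L_i\le2\gamma_\ell$, and let $\hat\tau_i$ be the midpoint. Let $\hat\tau_{(j)}$ be the $j$-th largest estimate, read as $+\infty$ for $j\le0$ and $-\infty$ for $j>|A|$.
> 3. If $\hat\tau_{(k'-h)}-\hat\tau_{(k'+h+1)}>2\gamma_\ell$, return the accepted items and the $k'$ active items with the largest estimates.
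> 4. Accept $S_\ell^+=\{i\in A:\hat\tau_i>\hat\tau_{(k')}+3\gamma_\ell\}$ and reject $S_\ell^-=\{i\in A:\hat\tau_i<\hat\tau_{(k'+1)}-3\gamma_\ell\}$. Remove both sets from $A$.
>
> **Final phase.** Keep the current strata, sweep each active item once, and repeat the following step. Let $P$ consist of the $k'$ active items with the largest $U_i$. Let $i_1$ minimize $L_i$ over $P$, and let $i_2$ maximize $U_i$ over $A\setminus P$. If $L_{i_1}>U_{i_2}$, return $P$ and the accepted items. Otherwise sweep $i_1$ and $i_2$.

### 3.2 Guarantees and optimality

We first bound the cost on an individual matrix. Let

$$c_i=\frac1{n^2}\sum_{j,l}M_{ij}M_{jl}M_{li}$$

be the probability that $i$ and two random items $j,l$ produce the cycle $i\to j\to l\to i$. It is at most the Bernoulli variance $\tau_i(1-\tau_i)$.

**Theorem 1.** *Algorithm 1 is sound, and it solves $M$ with budget*

$$\widetilde O\Big(\log(1/\delta)\Big(\sum_i\frac{c_i}{\Delta_i^2}+\Lambda_h\Big)\Big).$$

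Next, the scores limit how many cycles can pass through the items near the cut.

**Theorem 2.** *Every matrix with scores $\tau$ satisfies $\sum_ic_i/\Delta_i^2\lesssim\log^2(4/\Delta_*)\,(Q_h+n)$. Hence Algorithm 1 solves all such matrices with budget $\widetilde O(\log(1/\delta)(Q_h+\Lambda_h))$.*

The following lower bounds show that $Q_h$ is the right quantity.

**Theorem 3.** *Let $\tau$ be any score vector with $\tau_k>\tau_{k+1}$.*

*(a) We have $N_0(\tau)\gtrsim\log(1/\delta)\,(Q_0+\Lambda_0)/\log^2(2n)$.*

*(b) If $3h<\min\{k,n-k\}$, then $N_h(\tau)\ge n/30$ and*

$$N_h(\tau)+\frac{h+1}{\tau_{k-3h}-\tau_{k+3h+1}}\ \gtrsim\ \frac{Q_{3h}}{\log(2n)}.$$

*Part (b) holds even if soundness is not required.*

For exact ranking we therefore obtain, at every score vector with $\tau_k>\tau_{k+1}$,

$$N_0(\tau)=\widetilde\Theta\big(\log(1/\delta)\,(Q_0+\Lambda_0)\big).$$

For $h\ge1$, the additive term in part (b) is at most $\Lambda_h$. Suppose that the scores are well spread around the cut, meaning that $\Delta_{(r)}\gtrsim r/n$ for all $r$. Then $\Lambda_h\lesssim n\log(2n)$. For fixed $\delta$, it follows that $N_h(\tau)$ lies between $n+Q_{3h}$ and $n+Q_h$, up to logarithmic factors. The same rescaling of $h$ by three appears in [HSRW18].

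If all scores lie in $[3/8,5/8]$, then $V(1)\gtrsim1$ and we recover (1). In general, the orders of the gaps and of the total $\sum_ic_i$ do not determine the complexity. For example, let $n$ be a multiple of four and $k=n/2$. Take a noiseless total order and replace the comparisons within its top quarter by coin tosses. Then $D(t)=0$, so $Q_h=0$ and the complexity is $\widetilde O(n)$. Scores evenly spaced by $1/(2n)$ have gaps and a total $\sum_i c_i$ of the same orders, yet they require about $n^2/h$ comparisons, as we show next.

### 3.3 Evenly spread scores

Following [HSRW18], let $\mathcal C_{\beta,h}$ be the class of matrices whose sorted scores satisfy $\tau_i-\tau_{i+h}\ge\beta h/n$ for all $i\le n-h$.

**Corollary 1.** *Fix $\delta$, and let $1/2\le\beta\le1$, $n/4\le k\le3n/4$ and $1\le h\le n/16$. The least budget with which one algorithm solves every matrix in $\mathcal C_{\beta,h}$ is*

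$$\widetilde\Theta\Big(n+\min\Big\{\frac{n^2}h,\ \frac{(1-\beta)n^3}{h^2}\Big\}\Big).$$

*Algorithm 1 attains it without knowing $\beta$.*

There are thus three regimes. Up to $h\approx(1-\beta)n$, the bandit rate $n^2/h$ is optimal. Beyond that point the cost falls quadratically in $h$, and from $h\approx\sqrt{1-\beta}\,n$ on it is nearly linear in $n$. The proof is in Appendix A.

## 4 Proofs

Transposing $M$ and replacing $k$ by $n-k$ maps each score $\tau_i$ to $1-\tau_i$ and $D(x)$ to $D(1-x)$. We call this *reflection*. Throughout, $d=\sqrt{2D(t)}$.

**Lemma 1.**

*(a) The function $\sqrt{2D}$ is 1-Lipschitz.*

*(b) The fraction of items with $|\tau_j-t|\le w$ is at most $4w+2d$.*

*(c) If at least $\rho n$ items have $|\tau_j-t|\le\Delta$, and $\rho>64\Delta$, then $D\ge4\rho\Delta$ on $[t-4\Delta,t+4\Delta]$.*

*(d) Every item $i$ satisfies*

$$D(t)+\frac1n\sum_j\big[M_{ij}(\tau_j-t)_++M_{ji}(t-\tau_j)_+\big]=c_i+\frac{(\tau_i-t)^2}2.$$

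*Proof.* By (3), $\sqrt{2D}$ is a minimum of 1-Lipschitz functions, which gives (a).

Also by (3), the fraction of scores below $x$, strictly or not, is within $\sqrt{2D(x)}$ of $x$. Applying this at $t\pm w$ and using (a) gives (b).

In (c), part (b) gives $d\ge\rho/2-2\Delta$. So $\sqrt{2D}\ge\rho/2-6\Delta\ge0.4\rho$ on the interval, and $D\ge0.08\rho^2\ge4\rho\Delta$ there.

In (d), the bracket equals $M_{ij}(\tau_j-t)+(t-\tau_j)_+$. Identity (2) with $f_j=M_{ij}$ reads

$$\frac1n\sum_jM_{ij}\tau_j=\frac{\tau_i^2}2+c_i.\tag{4}$$

Substituting this and the definition of $D(t)$ proves the claim. ∎

### 4.1 Proof of Theorem 1

For an active item $i$ and a stratum $J$, put

$$\omega_J=\frac{|J|}n,\qquad q_J=\frac1{|J|}\sum_{j\in J}M_{ij},\qquad \sigma_i=\sum_J\omega_J\sqrt{\min\{q_J,1-q_J\}}.$$

**Lemma 2.** *With probability at least $1-\delta$, in every round $\ell$ and after any number $u$ of sweeps of any item $i$,*

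$$0\le U_i-\tau_i\le2\epsilon\sigma_i+2\epsilon^2(1-\tau_i),\qquad 0\le\tau_i-L_i\le2\epsilon\sigma_i+2\epsilon^2\tau_i,\tag{5}$$

*where $\epsilon=2\sqrt{\xi_\ell(u)/u}$.*

*Proof.* Conditionally on earlier rounds, Chernoff's bound shows that a stratum's interval misses $q_J$ with probability at most $2e^{-\xi_\ell(u)}$. There are at most $2\ell$ strata, so the total failure probability is at most $(\delta/3)(\pi^2/6)^2<\delta$.

Suppose no interval fails, and let $q'$ lie in the interval for $q=q_J$. The Hellinger bound

$$\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2$$

gives $|\sqrt{q'}-\sqrt q|\le\epsilon$ and $|\sqrt{1-q'}-\sqrt{1-q}|\le\epsilon$. Hence $q'-q\le2\epsilon\sqrt q+\epsilon^2$ and $q'-q\le2\epsilon\sqrt{1-q}$. Using the first bound when $q\le1/2$ and the second otherwise, we get

$$q'-q\le2\epsilon\sqrt{\min\{q,1-q\}}+2\epsilon^2(1-q).$$

Summing with weights $\omega_J$ bounds $U_i-\tau_i$. The bound on $\tau_i-L_i$ is symmetric. ∎

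We work on this event from now on. For $K\ge1$, we have $\epsilon^2\le1/K$ once $u$ exceeds a constant multiple of $K\log(2Kn\ell/\delta)$.

**Accuracy.** Suppose inductively that items $k$ and $k+1$ are active, that accepted items lie in $[k]$, and that rejected items do not. Then $\hat\tau_{(k')}$ and $\hat\tau_{(k'+1)}$ are within $\gamma_\ell$ of $\tau_k$ and $\tau_{k+1}$. Items accepted in round $\ell$ therefore have $\tau_i>\tau_k+\gamma_\ell$, and rejected ones have $\tau_i<\tau_{k+1}-\gamma_\ell$. This continues the induction.

Suppose that the set in Step 3 has more than $h$ members outside $[k]$. Then some active $j>k$ has $\hat\tau_j\ge\hat\tau_{(k'-h)}$, and some active $i\le k$ has $\hat\tau_i\le\hat\tau_{(k'+h+1)}$. As $\hat\tau_j-\hat\tau_i\le2\gamma_\ell$, the stopping test fails. The final phase stops only when every member of $P$ has a higher score than every other active item. The algorithm is therefore sound.

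**Location of the strata.** The $(k'-h)$-th largest active score is at least $\tau_{k-h}$, and the $(k'+h+1)$-th is at most $\tau_{k+h+1}$. So if Step 3 does not stop, then $\Delta_*\le4\gamma_\ell$. An item that survives Step 4 then has $\tau_i\le\tau_k+5\gamma_\ell\le t+7\gamma_\ell$, and likewise $\tau_i\ge t-7\gamma_\ell$. At the start of round $\ell$ we thus have

$$\Delta_i\le14\gamma_\ell\quad(i\in A),\qquad \gamma_m<\pm(\tau_j-t)\le14\gamma_m\quad(j\in S_m^\pm).\tag{6}$$

In particular, there are at most $\log_2(14/\Delta_*)$ rounds.

**Lemma 3.** *In round $\ell$, every active item has $\sigma_i^2\lesssim\ell^2(c_i+\gamma_\ell^2)$.*

*Proof.* Let $E=c_i+98\gamma_\ell^2$. By (6), the left side of Lemma 1(d) is at most $E$. In particular $d^2\le2E$. It suffices to show that $\omega_J^2\min\{q_J,1-q_J\}\lesssim E$ for each stratum $J$.

By (6) and Lemma 1(b), $\omega_A\le56\gamma_\ell+2d$, and $\omega_J\le56\gamma_m+2d$ for $J=S_m^\pm$. So $\omega_J^2\lesssim E$ if $J=A$ or $\gamma_m\le d$.

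Otherwise $\omega_J\le58\gamma_m$. For $J=S_m^+$, Lemma 1(d) gives $\omega_Jq_J\gamma_m\le E$, and so $\omega_J^2q_J\le58E$. For $J=S_m^-$, the same holds with $1-q_J$ in place of $q_J$. ∎

**Cost of the rounds.** By (5), $U_i-L_i\le4\epsilon\sigma_i+2\epsilon^2$. A sweep costs at most $2\ell$ comparisons. By Lemma 3, Step 2 therefore costs

$$\widetilde O\Big(\log(1/\delta)\sum_{i\in A}\Big(\frac{c_i}{\gamma_\ell^2}+\frac1{\gamma_\ell}\Big)\Big).$$

Since $\gamma_\ell\ge\Delta_i/14$, summing over rounds proves the theorem for $h\ge1$. For $h=0$, Step 2 runs only when $|A|/\gamma_\ell\le100n\le100\Lambda_0$, so the rounds again stay within the budget.

**Cost of the final phase.** On entry, $100\gamma_\ell<\omega_A\le56\gamma_\ell+2d$, so $D(t)\ge242\gamma_\ell^2$. Lemma 1(d) gives $c_i\ge D(t)-98\gamma_\ell^2\ge\gamma_\ell^2$ for $i\in A$. Hence $\sigma_i^2\lesssim\ell^2c_i$.

In each step that does not stop, the interval of $i_1$ or of $i_2$ contains $t$. Indeed, every member of $P$ has $U_i\ge\tau_k>t$, which settles the case $L_{i_1}\le t$. If $L_{i_1}>t$, then $P=A\cap[k]$, and so $L_{i_2}<t<L_{i_1}\le U_{i_2}$.

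Charge the step to such an item $i$. If $i\le k$, then (5) gives $\Delta_i/2\le2\epsilon\sigma_i+2\epsilon^2\tau_i$, so

$$\epsilon^{-2}\lesssim\sigma_i^2/\Delta_i^2+\tau_i/\Delta_i.$$

Thus $i$ is charged $\widetilde O(\log(1/\delta)(c_i/\Delta_i^2+\tau_i/\Delta_i))$ times. For $i>k$, replace $\tau_i$ by $1-\tau_i$. Summing over the items concludes the proof. ∎

### 4.2 Proof of Theorem 2

**Lemma 4.** *Let $I$ be a set of $\rho n\ge1$ items with scores within $\Delta\in(0,2]$ of $t$. Then*

$$\frac1{|I|}\sum_{i\in I}c_i\lesssim\log(4/\Delta)\Big(V(\rho)+\frac{\Delta^2}\rho\Big).$$

Given the lemma, take $\Delta=2^s\Delta_*<2$ for an integer $s\ge0$. Let $I=\{i:\Delta_i\le\Delta\}$ and $r=|I|$. Since $V$ is nonincreasing, $rV(r/n)/\Delta^2\le Q_h$. Therefore

$$\sum_{i\in I}c_i/\Delta^2\lesssim\log(4/\Delta_*)\,(Q_h+n).$$

Every $\Delta_i$ lies in $(\Delta/2,\Delta]$ for one such $\Delta$, so summing over $s$ proves Theorem 2. ∎

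#### 4.2.1 Proof of Lemma 4

For $w>0$, define

$$v_+(w)=\frac1{n|I|}\sum_{i\in I}\ \sum_{j:\,\tau_j\ge t+w}M_{ij},\qquad v_-(w)=\frac1{n|I|}\sum_{i\in I}\ \sum_{j:\,\tau_j\le t-w}M_{ji}.$$

Averaging Lemma 1(d) over $I$ gives

$$\frac1{|I|}\sum_{i\in I}c_i\le\frac{d^2}2+\int_0^1\big(v_+(w)+v_-(w)\big)\,dw.\tag{7}$$

We first bound $d$. If $d\ge\Delta$, Lemma 1(b) gives $\rho\le6d$, and Lemma 1(a) gives $D\ge d^2/8$ on $[t-d/2,t+d/2]$. So $a=b=d/48$ is feasible in the definition of $V(\rho)$. In all cases, $d^2\le\Delta^2+48^2V(\rho)$.

Next fix $w\ge2\Delta$ with $v=v_+(w)>0$, so that $w\le1$. For $x\le t+w$, let $S=I\cup\{j:\tau_j<x\}$. This set contains no item with score at least $t+w$, so $e(S)\ge\rho v$. By (2), with $\alpha=|S|/n$,

$$\frac1n\sum_{j\in S}(x-\tau_j)=\alpha x-\frac{\alpha^2}2-e(S)\le\frac{x^2}2-\rho v.$$

Moreover, $\sum_j(x-\tau_j)_+=\sum_{j\in S}(x-\tau_j)+\sum_{i\in I}(\tau_i-x)_+$. Hence

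$$D(x)\ge\rho\big(v-(t+\Delta-x)_+\big)\qquad\text{for all }x\le t+w.\tag{8}$$

There are three cases.

- If $v\ge4\Delta$, then (8) gives $D\ge\rho v/10$ on $[t-v/10,t+w]$. So $vw\le10V(\rho)$.
- If $v<4\Delta$ and $\rho>64\Delta$, the same conclusion follows from Lemma 1(c) on $[t-v/10,t+\Delta]$ and from (8) on $[t+\Delta,t+w]$.
- If $v<4\Delta$ and $\rho\le64\Delta$, then $vw\le4\Delta\le256\Delta^2/\rho$.

Thus $v_+(w)\le B/w$ for all $w\ge2\Delta$, where $B=10V(\rho)+256\Delta^2/\rho$. For $w<2\Delta$, Lemma 1(b) gives $v_+(w)\le v_+(2\Delta)+8\Delta+2d$. Consequently,

$$\int_0^1v_+(w)\,dw\lesssim B\log(4/\Delta)+\Delta^2+d^2.$$

By reflection, the same bound holds for $v_-$. Substituting in (7) proves the lemma. ∎

### 4.3 Proof of Theorem 3

We embed a Bernoulli bandit of variance about $ab$ in a matrix that has exactly the prescribed scores. The tool is Strassen's theorem [Str65], in the following form. Let $\mu,\nu$ be probability measures on $[0,1]$ with equal means, and suppose that $\int(x-y)_+\,\mu(dy)\le\int(x-y)_+\,\nu(dy)$ for all $x\in[0,1]$. Then there is a Markov kernel $K$ with $\mu K=\nu$ such that $K(y,\cdot)$ has mean $y$ for $\mu$-almost every $y$.

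**Lemma 5.** *Let $I$ be a set of $m\ge1$ items with scores within $\Delta>0$ of $t$. Suppose that $2\Delta\le a\le b$ and that $D\ge2am/n$ on $[t-a,t+b]$. Then there are comparison matrices $M(z)$, indexed by $z\in[t-\Delta,t+\Delta]^I$, with the following properties.*

*(i) For $z=(\tau_i)_{i\in I}$, the score vector of $M(z)$ is $\tau$.*

*(ii) For every $z$ and all $i,j\in I$, the scores of $i$ and $j$ differ by $z_i-z_j$. If $z_i=z_j$, then $M(z)$ is invariant under exchanging $i$ and $j$.*

*(iii) Changing one coordinate $z_j$ affects only comparisons involving $j$, each by relative entropy at most $\kappa=16\Delta^2/(ab)$.*

*Proof.* Put $y_-=t-a$ and $y_+=t+b$. For $i\in I$, let $Y_i\in\{y_-,y_+\}$ be random with mean $z_i$. For $j\notin I$, let $Y_j=\tau_j$.

First take $z=(\tau_i)_{i\in I}$, and let $\mu$ be the average of the laws of $Y_1,\dots,Y_n$. Its mean is $1/2$. For $i\in I$, the difference $\mathbb E(x-Y_i)_+-(x-\tau_i)_+$ vanishes outside $[y_-,y_+]$. Inside, it is at most $\tau_i-y_-\le2a$. The hypothesis on $D$ therefore gives $\int(x-y)_+\,\mu(dy)\le x^2/2$ on $[0,1]$. Strassen's theorem, with $\nu$ uniform, provides a kernel $K$. For each of the finitely many atoms $y$ of $\mu$, including $y_\pm$, the law $K(y,\cdot)$ is atomless.

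Now fix this kernel and let $z$ be arbitrary. In each comparison, both items independently draw their $Y_i$ and then a performance $X_i\sim K(Y_i,\cdot)$. The larger performance wins. This defines $M(z)$.

In the setting of (i), a random opponent's performance is uniform on $[0,1]$. So item $i$ has score $\mathbb EX_i=\tau_i$.

For (ii), let $p_i=(z_i-y_-)/(a+b)$, and let $X^\pm\sim K(y_\pm,\cdot)$ be independent of each other and of the $X_l$. The scores of $i$ and $j$ differ by $(p_i-p_j)G$, where

$$G=\frac1n\sum_l\big[\mathbb P(X^+>X_l)-\mathbb P(X^->X_l)\big].$$

For $l\in I$, the bracket equals $\mathbb P(X^+>X^-)-1/2$ conditionally on either value of $Y_l$. So $G$ does not depend on $z$, and evaluating it in the setting of (i) gives $G=a+b$. The invariance is clear from the construction.

For (iii), data processing bounds the relative entropy of one comparison by

$$\mathrm{kl}(p_j,p_j')\le\frac{(p_j-p_j')^2}{p_j'(1-p_j')}=\frac{(z_j-z_j')^2}{(z_j'-y_-)(y_+-z_j')}\le\frac{16\Delta^2}{ab}.\qquad∎$$

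Now take an algorithm that solves, with budget $T$, every matrix whose score vector is a rearrangement of $\tau$. In part (a), it is also sound. We abort it without output if it asks for more than $T$ comparisons, and we precede it by a uniformly random relabeling. Both changes preserve these guarantees.

Let $T_j$ count the comparisons involving $j$, so that $\sum_jT_j\le2T$. We use the standard change of measure [KCG16, Lem. 1]. Suppose that $M'$ differs from $M$ only in comparisons involving $j$, each by relative entropy at most $\kappa$. Then the laws of the run satisfy

$$\mathrm{KL}(\mathbb P_M,\mathbb P_{M'})\le\kappa\,\mathbb E_MT_j.\tag{9}$$

In part (a), suppose further that $M$ has scores $\tau$ and that $[k]$ is not a top-$k$ set of $M'$. Considering the event that $[k]$ is returned, we get

$$\kappa\,\mathbb E_MT_j\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\log(1/\delta).\tag{10}$$

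For the rest of the proof, all gaps are computed at tolerance $3h$, with $h=0$ in part (a). Put $\lambda=\log(1/\delta)$ in part (a), and $\lambda=1$ in part (b).

**Lemma 6.** *We have $T\ge n/30$. If the hypotheses of Lemma 5 hold with $\Delta\ge\Delta_*$ and $I\supseteq\{k-3h,\dots,k+3h+1\}$, then also $T\gtrsim\lambda\,mab/\Delta^2$.*

*Proof.* We begin with the second claim. Let $M$ be the matrix of Lemma 5(i).

In part (a), take $j\in I$ and move $z_j$ to $t+\Delta$ if $j>k$, or to $t-\Delta$ if $j\le k$. By Lemma 5(ii), item $j$ strictly passes item $k$ or item $k+1$, respectively. So (10) applies, and summing over $j\in I$ gives the claim.

In part (b), we use the cloning argument from the proof of [HSRW18, Thm. 4]. Let $\eta_j$ be the probability that there is no output or that $j$ is placed on the wrong side. Each of $I\cap[k]$ and $I\setminus[k]$ has at least $3h+1$ members. So $\eta_j$ averages at most $1/3+\delta\le13/30$ over each of them. Choose a reference item with $\eta_i\le13/30$ in each.

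For $j\in I$, let $i$ be the reference item on the opposite side, and obtain $M'$ by moving $z_j$ to $z_i$. Under $M'$, items $i$ and $j$ are equally likely to be returned. Under $M$, these two probabilities differ by at least $1-\eta_i-\eta_j$. The total variation distance $\theta_j$ between the two runs is thus at least $(1-\eta_i-\eta_j)/2$, and

$$\sum_{j\in I}\theta_j\ge|I|/15.\tag{11}$$

By (9) and Pinsker's inequality, $\theta_j^2\le\kappa\,\mathbb E_MT_j/2$. The Cauchy–Schwarz inequality then gives $T\ge m/(225\kappa)$, as required.

For the first claim, take any $M$ with scores $\tau$ and run the same argument with $I=[n]$. Here we clone $i$ by setting $M'_{jl}=M_{il}$ for $l\ne i,j$ and $M'_{ij}=1/2$. The two runs can be coupled until $j$ is first compared, so $\theta_j\le\mathbb E_MT_j$. Now (11) gives $2T\ge n/15$. ∎

**The quadratic term.** Fix $r\in[n]$, and put $\rho=r/n$, $\Delta=\Delta_{(r)}$ and $m_0=6h+2$. At least $\max\{r,m_0\}$ items have scores within $\Delta$ of $t$, and they include $k-3h,\dots,k+3h+1$. Let $(a,b)$ attain $V(\rho)$. By reflection, assume $a\le b$. We claim that

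$$\frac{rab}{\Delta^2}\lesssim\frac T\lambda+n+\frac{m_0}{\Delta_*}.\tag{12}$$

If $ra<4m_0\Delta$, the left side is at most $4m_0/\Delta_*$. If $a<4\Delta$ and $\rho\le64\Delta$, it is at most $256n$.

In the remaining two cases, we choose $m$ as follows and set $a'=ra/(2m)$ and $b'=\max\{b,a'\}$.

- If $a\ge4\Delta$, take $m=\max\{r,m_0\}$. Then $2\Delta\le a'\le a$.
- If $a<4\Delta$ and $\rho>64\Delta$, take $m=\lfloor ra/(4\Delta)\rfloor\in[m_0,r]$. Then $2\Delta\le a'\le4\Delta$, and Lemma 1(c) gives $D\ge\rho a$ on $[t-4\Delta,t+4\Delta]$.

In both cases, $D\ge\rho a=2a'm/n$ on $[t-a',t+b']$. Apply Lemma 6 with $(a',b')$ to $m$ of the above items, including the central $m_0$. It gives $T\gtrsim\lambda ma'b'/\Delta^2\ge\lambda rab/(2\Delta^2)$, which proves (12).

Dividing (12) by $r$ and summing over $r$, we obtain

$$Q_{3h}\lesssim\log(2n)\Big(\frac T\lambda+n+\frac{h+1}{\Delta_*}\Big).\tag{13}$$

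Together with $T\ge n/30$, this proves part (b).

**The linear term for $h=0$.** Take any $M$ with scores $\tau$ and any $i\le k$. For $\varepsilon\in(0,1)$, obtain $M'$ by setting $M'_{ij}=(1-\varepsilon)M_{ij}$ and $M'_{ji}=1-M'_{ij}$ for all $j\ne i$. This lowers $\tau_i$ by $\varepsilon(\tau_i-\frac1{2n})$ and lowers no other score. Also, $\mathrm{kl}(M_{ij},M'_{ij})\le-\log(1-\varepsilon)$. By (2), any two scores of any matrix sum to at least $2/n$. In particular $\tau_i\ge1/n$.

- If $\tau_i\ge8\Delta_i$, take $\varepsilon=4\Delta_i/\tau_i$. The score of $i$ drops by at least $2\Delta_i>\tau_i-\tau_{k+1}$. The relative entropy is at most $8\Delta_i/\tau_i$.
- Otherwise take $\varepsilon=1-\frac1{2n}$. The new score of $i$ is less than $1/n$, and so it is strictly the smallest. The relative entropy is at most $\log(2n)\le8\log(2n)\Delta_i/\tau_i$.

In both cases $[k]$ is not a top-$k$ set of $M'$, so (10) gives

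$$\mathbb E_MT_i\gtrsim\frac{\lambda\,\tau_i}{\Delta_i\log(2n)}.$$

By reflection, the same holds for $i>k$ with $1-\tau_i$ in place of $\tau_i$. Summing gives $\Lambda_0\lesssim\log(2n)\,T/\lambda$. Since $\Lambda_0\ge\max\{n,1/\Delta_*\}$, inequality (13) now yields $Q_0+\Lambda_0\lesssim\log^2(2n)\,T/\lambda$. This is part (a). ∎

## 5 Discussion

We have shown that the constraints on Borda scores can reduce the cost of ranking by polynomial factors, with no model for the comparisons. The saving is governed by the slack function around the cut, and a tolerance for mistakes widens the range of scores for which it occurs.

Our characterization of exact selection covers every score vector. For $h\ge1$, we have not determined the complexity when the scores are so crowded near the cut that $\Lambda_h$ dominates both $n$ and $Q_h$. We expect that $\Lambda_h$ can then be reduced, because rare distant upsets could be ruled out by spot checks. For $h\ge1$ we have also not determined the dependence on $\delta$, or removed the rescaling of $h$. Finally, we have not optimized the logarithmic factors, which are larger than those of Hamming-LUCB.

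## A Proof of Corollary 1

**Upper bound.** On $\mathcal C_{\beta,h}$ we have $\Delta_{(r)}\gtrsim\max\{r,h\}/n$. Hence $\Lambda_h\lesssim n\log n$ and $\sum_ic_i/\Delta_i^2\lesssim n^2/h$.

For the other bound, summing (4) over $i$ gives the identity of Kendall and Babington Smith:

$$\sum_ic_i=\frac n8-\frac32\sum_i\Big(\tau_i-\frac12\Big)^2.$$

Split the ranks into residue classes modulo $h$. Within a class of size $m$, consecutive scores differ by at least $\beta h/n$. The class therefore contributes at least $(\beta h/n)^2(m^3-m)/12$ to the last sum. By convexity in $m$, that sum is at least $\beta^2(n-h^2/n)/12$. Thus

$$\sum_ic_i\le\frac n8\Big(1-\beta^2+\frac{h^2}{n^2}\Big).$$

Since $\Delta_*\ge h/n$, we get $\sum_ic_i/\Delta_i^2\lesssim(1-\beta)n^3/h^2+n$. Theorem 1 now gives the upper bound.

**Lower bound.** Let $\tau$ be the score vector of the matrix with $M_{ij}=(1+\beta)/2$ for all $i<j$. Its spacing is exactly $\beta/n$, so every matrix with these scores lies in $\mathcal C_{\beta,h}$. Also $t\in[1/4,3/4]$.

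For $|x-t|\le1/16$, both $S=\{j:\tau_j<x\}$ and its complement have at least $n/16$ members. By (3), $D(x)\ge e(S)\ge(1-\beta)/36$. For $r=6h+2$, the pair

$$a=\min\Big\{\frac1{16},\ \frac{(1-\beta)n}{36r}\Big\},\qquad b=\frac1{16}$$

is therefore feasible in the definition of $V(r/n)$. At tolerance $3h$, the $r$ smallest gaps all equal $\beta(6h+1)/n$. Hence

$$Q_{3h}\gtrsim\min\Big\{\frac{n^2}h,\ \frac{(1-\beta)n^3}{h^2}\Big\}.$$

The additive term in Theorem 3(b) is at most $n$, so it is absorbed by the bound $N_h(\tau)\ge n/30$. As Theorem 3(b) does not require soundness, the lower bound applies to every algorithm that solves the class. ∎
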